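# Smooth Monotone First Stages Reduce Mild Ill-Posedness in Nonparametric Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonparametric instrumental regression with one endogenous regressor, one instrument, and a structural function with $l\ge 1$ square integrable derivatives. Under mild ill-posedness of degree $a$, the classical optimal rate for the mean integrated square error is $T^{-2l/(2l+2a+1)}$. We show that this rate can be beaten when the instrument is independent of the unobservables and each individual's regressor is a smooth function of it, with uniformly bounded derivatives. First-stage heterogeneity may have any dimension, and no control function need exist. If individual responses are nondecreasing, $a$ is replaced by $(2a-1)/6$. It is replaced by $a-1/2$ without a sign restriction (for $l\ge2$), and by $0$ if all slopes exceed a positive constant. For $a\ge1$, under a link condition in the Sobolev scale and regularity conditions, a closed form estimator attains these rates on interior intervals, up to an arbitrarily small power of $T$. It does not use knowledge of the first stage. For integer $a\ge2$, we prove that the three exponents are minimax optimal.

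*Keywords and phrases:* Instrumental Variable, Monotonicity, Ill-posed Inverse Problems, Minimax Rate, Tikhonov Regularization, Oscillatory Integrals.

*JEL classification:* C13, C14, C26.

*AMS classification:* 62G08, 62G20, 62C20.

## 1 Introduction

Nonparametric instrumental variable (IV) regression recovers a function $\varphi_0$ from the restriction $E[Y-\varphi_0(X)\mid Z]=0$. Estimators were developed by Newey and Powell (2003), Hall and Horowitz (HH, 2005), Blundell, Chen and Kristensen (2007), and Darolles, Fan, Florens and Renault (2011). Suppose that $\varphi_0$ has $l$ derivatives and that conditional expectation given $Z$ smooths by $a$ derivatives. The best rate for the mean integrated square error (MISE) with $T$ observations is then $T^{-2l/(2l+2a+1)}$; see HH and Chen and Reiss (CR, 2011). Chen and Christensen (2018) and Meunier, Li, Christensen and Gretton (2024) give counterparts for the sup norm and for kernel methods. With an exogenous regressor the rate is $T^{-2l/(2l+1)}$ (Stone, 1982).

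Gagliardini and Scaillet (GS, 2012) trace this loss to oscillating perturbations of $\varphi_0$, which the moment restriction barely detects. They damp them with a Sobolev penalty and compute the asymptotic MISE of the resulting Tikhonov Regularized (TiR) estimator. In their mildly ill-posed example the penalty improves the constant and leaves the rate unchanged. They leave open what efficiency means for the functional parameter, and how the observations should be weighted.

This paper asks how accurate an estimator can be under the assumptions by which instruments are commonly justified. These go beyond the moment restriction. The instrument is independent of the unobservables, and it does not push different individuals in opposite directions (Imbens and Angrist, 1994; Angrist, Graddy and Imbens, 2000). We write $X=g(Z,V)$, where the type $V$ has arbitrary dimension. We add that each response $z\mapsto g(z,v)$ is smooth, with derivatives bounded uniformly over types.

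Our main contribution is the minimax exponent in this model. The MISE is of order $T^{-2l/(2l+2a^*+1)+o(1)}$, with the following effective degree of ill-posedness $a^*$.

| Restriction | $a^*$ | Exponent when $l=a=2$ |
|---|---|---|
| Moment restriction only (HH, CR) | $a$ | $4/9$ |
| (I) Smooth responses | $a-1/2$ | $1/2$ |
| (II) Smooth nondecreasing responses | $(a-1/2)/3$ | $2/3$ |
| (III) Smooth responses, slopes above a positive constant | $0$ | $4/5$ |

These results concern scalar $X$ and $Z$, the loss on an interior interval, and a link condition imposed throughout the Sobolev scale. The upper bounds hold for real $a\ge1$ and integer $l\ge1$, with $l\ge2$ in case (I). The lower bounds hold for integer $a\ge2$. They use the same distribution of $(X,Z)$ in all four rows, so the operator does not explain the differences between the rows.

Case (II) is the central one. It allows individuals who never respond, who respond very weakly, or who stop responding at some values of the instrument. The gain comes from additional moment restrictions. Under monotonicity, the phase $kg(z,v)+jz$ has no stationary point when $k,j>0$. As a result, a localized version of $e^{i(kX+jZ)}$ is almost orthogonal to the structural error once $j$ is somewhat larger than $k^{1/3}$, although it involves the endogenous regressor. To learn frequency $k$ of $\varphi_0$, we need only invert the operator near frequency $k^{1/3}$. Responses with a flat inflection point show that the cube root cannot be improved.

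Several lines of work are related. Control function methods avoid ill-posedness (Newey, Powell and Vella, 1999; Imbens and Newey, 2009), and Sunada (2026) obtains the exogenous rate in a triangular model with a nonseparable first stage. Control functions generally do not exist when first-stage heterogeneity is multidimensional (Kasy, 2011). Kasy (2014) studies identification under monotonicity in the instrument with unrestricted heterogeneity; see also the correction by Hoderlein, Holzmann, Kasy and Meister (2017).

The closest paper in purpose is Chetverikov and Wilhelm (2017). They combine a monotone instrument with a monotone $\varphi_0$, and obtain gains in finite samples and in shrinking neighborhoods of constant functions. For a fixed strictly increasing $\varphi_0$ their rate is the unconstrained one. We impose no shape on $\varphi_0$ and change the rate over a whole Sobolev ball. Dunker, Florens, Hohage, Johannes and Mammen (2014) exploit independence of the instrument without modelling individual responses. Florens and Sokullu (2024) optimize the weighting of a given inverse problem. Oprescu and Kallus (2024) gain precision by restricting the confounding bias, which here may be arbitrarily rough.

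Some of our tools are borrowed. Weights that depend on both the treatment and the instrument appear in Abadie (2003). Correcting a pilot estimator with balancing weights follows Hirshberg and Wager (2021) and Chernozhukov, Newey and Singh (2022). We also use the inequality of Glaeser (1963) and standard facts on oscillatory integrals (Stein, 1993, Chapter VIII).

Section 2 presents the model and the additional moment restrictions. Section 3 defines the estimator and Section 4 bounds its MISE. Section 5 gives the lower bounds and Section 6 contains examples. Regularity conditions and all proofs are in the Appendices.

## 2 Moment restrictions implied by smooth responses

We observe i.i.d. copies $(Y_t,X_t,Z_t)$, $t=1,\dots,T$, of real variables satisfying

$$Y=\varphi_0(X)+U,\qquad X=g(Z,V). \tag{1}$$

The type $V$ takes values in an arbitrary measurable space. The function $g$ and the distribution of $(U,V,Z)$ are unknown.

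We estimate $\varphi_0$ on a compact interval $\mathcal X_0$ inside a bounded open interval $\mathcal X_1$. Similarly, $\mathcal Z_0$ is a compact interval of instrument values inside a bounded open interval $\mathcal Z_1$. After increasing affine changes of units for $X$ and $Z$, we may suppose that

$$\mathcal X_0\subset\mathcal X_1\subset\mathcal Z_0\subset\mathcal Z_1\subset(-\pi,\pi),$$

with the closure of each interval in the interior of the next. We fix constants $1\le C_0\le C_1\le\cdots$.

Let $\mathcal Fu(k)=\int u(x)e^{-ikx}dx$ and $\langle k\rangle=(1+k^2)^{1/2}$. For real $s$, the Sobolev norm on $\mathbb R$ is given by $\|u\|_{H^s}^2=(2\pi)^{-1}\int\langle k\rangle^{2s}|\mathcal Fu(k)|^2dk$. Test functions may be complex valued. The symbol $\nabla$ denotes differentiation, which for $g$ is with respect to $z$.

**Assumption 1:** *$Z$ is independent of $V$, $E[U\mid Z,V]=E[U\mid V]$, and $E[U]=0$.*

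This holds if $U$ is centered and $(U,V)$ is independent of $Z$. It implies

$$E[Y-\varphi_0(X)\mid Z]=0. \tag{2}$$

**Assumption 2:** *For every $v$, the function $g(\cdot,v)$ is infinitely differentiable on $\mathcal Z_1$, and $|\nabla^sg(z,v)|\le C_s$ there for all $s\ge1$. We distinguish three cases:*

*(I) there is no further restriction;*

*(II) $\nabla g(z,v)\ge0$ for all $z\in\mathcal Z_1$ and all $v$;*

*(III) $\nabla g(z,v)\ge1/C_0$ for all $z\in\mathcal Z_1$ and all $v$.*

No smoothness in $v$ is required, either of $g$ or of $E[U\mid V=v]$.

As in GS, let $A\varphi(z)=E[\varphi(X)\mid Z=z]$, and let $\tilde Au(x)=\int u(z)f_{X,Z}(x,z)dz$ be its adjoint. Thus $E[u(Z)\varphi(X)]=\int\varphi\,\tilde Au$ for bounded $u$ and $\varphi$. The next assumption fixes the degree of ill-posedness $a\ge1$.

**Assumption 3:** *(i) For $u\in C_c^\infty(\mathcal Z_1)$ and integer $s\ge0$, $\|\tilde Au\|_{H^s(\mathcal X_1)}\le C_s\|u\|_{H^s}$.*

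*(ii) Every $\psi\in C_c^\infty(\mathcal X_1)$ can be written as $\psi=\tilde A(\iota+\iota')$ a.e. on $\mathbb R$, where $\iota$ is supported in $\mathcal Z_0$ and*

$$\|\iota\|_{H^s}+\|\iota'\|_{H^1}\le C_{|s|}\|\psi\|_{H^{s+a}}\qquad\text{for all } s\in\mathbb Z .$$

The function $\iota+\iota'$ is an instrument for the functional $\int\psi\varphi_0$. For $s=0$, part (ii) implies a local version of the usual link condition $\|\varphi\|_{H^{-a}}\le C\|A\varphi\|$. Requiring it for every $s$ is stronger. It says that a test function of a given frequency has an instrument of about the same frequency. Section 6 verifies Assumption 3 in examples.

**Assumption 4:** *$\|\varphi_0\|_{H^l}\le C_0$ for an integer $l\ge1$.*

We choose smooth cutoff functions with values in $[0,1]$. The functions $\chi,\bar\chi\in C_c^\infty(\mathcal X_1)$ satisfy $\chi=1$ on $\mathcal X_0$ and $\bar\chi=1$ on the support of $\chi$. The function $\omega\in C_c^\infty(\mathcal Z_1)$ equals one on $\mathcal Z_0$. Define

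$$e_{k,j}(x,z)=\bar\chi(x)\,\omega(z)\,e^{i(kx+jz)} .$$

**Proposition 1:** *Let Assumptions 1, 2 and B (Appendix 1) hold, and let $|j|\ge1$. For every $N$ there is a constant $C$, depending only on $N$, $(C_s)$, the intervals and the cutoffs, such that*

$$\big|E[U\,e_{k,j}(X,Z)]\big|+\big|E[e_{k,j}(X,Z)]\big|\le C\Lambda^{-N}$$

*in each of the following situations:*

- *in case (I), if $|k|\le|j|/(2C_1)$, with $\Lambda=|j|$;*
- *in case (II), if $kj\ge0$, with $\Lambda=\min\{|j|,(|j|^3/|k|)^{1/2}\}$;*
- *in case (III), if $kj\ge0$, with $\Lambda=|j|$.*

**Proof:** See Appendix 2.

Restriction (2) provides a family of moments indexed by $j$ alone. Proposition 1 provides approximate moments indexed by a region of the $(k,j)$ plane.

## 3 The reweighted Tikhonov estimator

Set $\vartheta=1$, $1/3$ and $0$ in cases (I), (II) and (III), respectively, and

$$a^*=\vartheta\Big(a-\frac12\Big),\qquad \varkappa=\frac{2l}{2l+2a^*+1},\qquad K=\big\lfloor T^{1/(2l+2a^*+1)}\big\rfloor .$$

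For $u$ supported in $(-\pi,\pi)$ and integer $k$, write $[u]_k=\int u(x)e^{ikx}dx$. We estimate the coefficients $\theta_k=[\chi\varphi_0]_k$ for $|k|\le K$.

To see the idea, suppose that we knew functions $u_\kappa$ with $\tilde Au_\kappa(x)=\chi(x)e^{i\kappa x}$. For every $\kappa$ we would have

$$\theta_k=E\big[\varphi_0(X)\,e^{i(k-\kappa)X}u_\kappa(Z)\big].$$

Restriction (2) lets us replace $\varphi_0(X)$ by $Y$ when $\kappa=k$. The sample analogue then has variance of order $k^{2a}/T$. In case (II), Proposition 1 allows the same replacement for all $\kappa$ between $M$ and $2M$, with $M$ slightly above $k^{1/3}$. Averaging over these values reduces the variance to $M^{2a-1}/T$. The estimator below learns such an average from the data.

Take three disjoint subsamples of size $n=\lfloor T/3\rfloor$, with empirical means $\hat E_1,\hat E_2,\hat E_3$.

**Pilot estimator.** We use a TiR estimator with a fixed kernel in the criterion:

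$$\tilde\varphi=\underset{\varphi\in H^l}{\operatorname{argmin}}\ Q_T(\varphi)+\frac1n\|\varphi\|_{H^l}^2,\qquad Q_T(\varphi)=\sup_{\|u\|_{H^1}\le1}\big|\hat E_1[(Y-\varphi(X))u(Z)]\big|^2. \tag{3}$$

The criterion is quadratic, since $Q_T(\varphi)=\frac1{2n^2}\sum_{s,t\le n}(Y_s-\varphi(X_s))(Y_t-\varphi(X_t))e^{-|Z_s-Z_t|}$.

**Blocks of frequencies.** Fix $\eta\in(0,1/10]$. The pilot is used for frequencies up to a level $K_0$, and the frequencies in $(K_0,K]$ are divided into blocks. A block consists of a scale $M$ and three sets of integers $\mathcal K,\mathcal N,\mathcal J$.

In cases (II) and (III) there is one block, with $M=\lceil K^{\vartheta+\eta}\rceil$, $K_0=2M$ and

$$\mathcal K=(2M,K],\qquad \mathcal N=(M,2M],\qquad \mathcal J=[M^{1-\eta},M^{1+\eta}].$$

In case (I), let $K_0=M_1=\lceil K^{1/2}\rceil$ and $M_{b+1}=M_b+\lceil M_b^{1-2\eta}\rceil$. Each $b$ with $M_b<K$ gives a block with $M=M_b$ and

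$$\mathcal N=(M_b,M_{b+1}],\qquad \mathcal K=\mathcal N\cap[1,K],\qquad \mathcal J=\{j:M^{1-\eta}\le|j|\le M^{1+\eta}\}.$$

**Weights.** In each block we consider the weights

$$\Omega_c(x,z)=\sum_{\kappa\in\mathcal N}\sum_{j\in\mathcal J}c_{\kappa j}\,e_{-\kappa,j}(x,z).$$

We choose $c$ so that the reweighted density of $X$ is close to $\chi$. Let $\hat G$ be the matrix with entries $\hat E_2[e_{m-\kappa,j}(X,Z)]$. Its rows are indexed by the integers $|m|\le M^{1+2\eta}$, and its columns by $(\kappa,j)\in\mathcal N\times\mathcal J$. Let $\mathbf x$ be the vector with entries $[\chi]_m$, and let $\mu_T$ be the number of entries of $\hat G$ divided by $n$. Set

$$\hat c=\underset{c}{\operatorname{argmin}}\ |\hat Gc-\mathbf x|^2+\mu_T|c|^2=(\mu_T+\hat G^*\hat G)^{-1}\hat G^*\mathbf x . \tag{4}$$

**Definition 1:** *Let $\hat\theta_k=[\chi\tilde\varphi]_k$ for $0\le k\le K_0$. For $k$ in the set $\mathcal K$ of a block, let*

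$$\hat\theta_k=[\chi\tilde\varphi]_k+\hat E_3\big[(Y-\tilde\varphi(X))\,e^{ikX}\,\Omega_{\hat c}(X,Z)\big]. \tag{5}$$

*Let $\hat\theta_{-k}$ be the complex conjugate of $\hat\theta_k$. The reweighted Tikhonov estimator is*

$$\hat\varphi(x)=\frac1{2\pi}\sum_{|k|\le K}\hat\theta_ke^{-ikx},\qquad x\in\mathcal X_0 .$$

The weighting function in GS is positive and depends on the instrument only. Ours is complex valued and depends on the endogenous regressor too. Each step requires only a linear system or a sample average.

## 4 Mean Integrated Square Error

For each case, let $\mathcal P$ be the class of structures (1) that satisfy Assumptions 1–4 and B with the given $l$, $a$ and $(C_s)$.

**Proposition 2:** *Let $a\ge1$ and $l\ge1$, with $l\ge2$ in case (I). Let $\varepsilon>0$ and $0<\eta\le\min\{1/10,\varepsilon/(2a+5)\}$. Then*

$$\sup_{\mathcal P}E\Big[\|\hat\varphi-\varphi_0\|_{L^2(\mathcal X_0)}^2\Big]=O(T^{-\varkappa+\varepsilon}),$$

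*where*

$$\varkappa=\frac{l}{l+a}\ \text{ in case (I)},\qquad \varkappa=\frac{3l}{3l+a+1}\ \text{ in case (II)},\qquad \varkappa=\frac{2l}{2l+1}\ \text{ in case (III)}.$$

**Proof:** See Appendix 3.

We make three comments.

(i) All three exponents exceed $2l/(2l+2a+1)$. Smoothness supplies many moments for each Fourier coefficient, and averaging them removes half a degree of ill-posedness. Monotonicity then moves the inversion to a lower frequency, which divides the remaining degree by three.

(ii) The estimator depends on $l$, $a$ and the case. It does not depend on the constants $(C_s)$ or on the distribution of $(X,Z)$. For a given $\varepsilon$, the proof uses only finitely many derivatives of $g$.

(iii) We do not remove the factor $T^\varepsilon$. Nor do we treat severe ill-posedness, several regressors, or data driven tuning.

## 5 Optimality

**Proposition 3:** *Let $a\ge2$ and $l\ge1$ be integers, and let the constants $(C_s)$ be sufficiently large. In each of the three cases there is $c>0$ such that, for all large $T$,*

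$$\inf_{\bar\varphi}\ \sup_{\mathcal P}E\Big[\|\bar\varphi-\varphi_0\|^2_{L^2(\mathcal X_0)}\Big]\ge c\,T^{-\varkappa},$$

*where the infimum is over all estimators. The bound holds on a subclass in which $(U,V)$ is independent of $Z$, and in which $g$ and the marginal distributions of $U$, $V$ and $Z$ are fixed and known.*

**Proof:** See Appendix 4.

When the conditions of both Propositions 2 and 3 hold, the minimax MISE is therefore $T^{-\varkappa+o(1)}$.

The proof hides an oscillating perturbation $\Delta$ of the structural function. It finds a bounded function $\gamma(V)$ with $E[\gamma(V)\mid X,Z]$ close to $\Delta(X)$, so that confounding can offset the perturbation. In case (II) the offset is carried by individuals whose response is locally $b_0+(z-b_1)^3/3$. They transmit the frequency pair $(k,j)$ with a factor proportional to $|k|^{-1/3}\operatorname{Ai}(j/k^{1/3})$, where $\operatorname{Ai}$ is the Airy function. This factor can be inverted for $|j|\le|k|^{1/3}/2$, which matches the boundary in Proposition 1.

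The bounds on higher derivatives in Assumption 2 cannot be dropped. Independence and monotonicity alone give no gain.

**Proposition 4:** *Let $a$, $l$ and $(C_s)$ be as in Proposition 3. Replace Assumption 2 by the requirement that $g(\cdot,v)$ is continuously differentiable with $1/2\le\nabla g\le2$. Then the minimax MISE is at least $c\,T^{-2l/(2l+2a+1)}$ for large $T$. This holds with $(U,V)$ independent of $Z$, and with the distribution of $(X,Z)$ used for Proposition 3.*

**Proof:** See Appendix 4.

In particular, the classical lower bound holds under (2) and Assumption 3. The gain in Proposition 2 is thus not due to our form of the link condition.

## 6 Examples

### 6.1 Location designs

Let $W=X-Z$ be independent of $Z$, with a bounded density $f_W$, and let Assumption B hold. Suppose that $b=1/\mathcal Ff_W$ satisfies $|\nabla^sb(k)|\le C_s'\langle k\rangle^{a-s}$ for all $s$. Then $\tilde Au=f_W*(uf_Z)$, which gives Assumption 3 (i). The equation $\tilde Au=\psi$ is solved by

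$$u_\psi=\mathcal F^{-1}(b\,\mathcal F\psi)/f_Z .$$

If $b$ is a polynomial, as for the Laplace law with $a=2$, then $u_\psi$ vanishes outside the support of $\psi$. Assumption 3 (ii) then holds with $\iota'=0$, provided $f_Z$ is bounded away from zero on $\mathcal Z_1$.

For general $b$, as for the Gamma law with any shape $a\ge1$, let $Z$ have a Student law. The kernel $\mathcal F^{-1}b$ is smooth and rapidly decreasing away from the origin. We obtain $\iota$ and $\iota'$ by splitting $u_\psi$ with a cutoff that is supported in $\mathcal Z_0$ and equals one near the closure of $\mathcal X_1$.

We may also mix a share $q>0$ of such a population with individuals who never respond, and whose regressor has a density $f_0\in C_c^\infty(\mathcal X_1)$. Assumption 3 still holds, with instrument $q^{-1}\{u_\psi-(1-q)(\int\psi)u_{f_0}\}$. Among these individuals, the mean of $U$ given $X$ can be any bounded measurable function.

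### 6.2 A least favourable population

A location design restricts the distribution of $X$ given $Z$, but leaves room for very different individual responses. Let $a\ge2$ be an integer and let $Z$ be uniform on $[-\pi,\pi]$. Let $f_W$ be the density of $E_1+\dots+E_{a-1}-E_a$, for independent standard exponential variables. This density is positive, continuous and bounded, and $|\mathcal Ff_W(k)|=\langle k\rangle^{-a}$. Assumption 3 holds with $\iota=2\pi(1+\nabla)^{a-1}(1-\nabla)\psi$ and $\iota'=0$.

In case (III), take $g(z,V)=z+V$, where $V$ has density $f_W$.

In case (I) let $p=2$, and in case (II) let $p=3$. Choose a smooth function $S$ such that:

- $S(y)=y^p/p$ for $|y|\le12$;
- $S(y)-y$ is periodic, with some period $P>24$;
- $\nabla S\ge0$ if $p=3$.

This is possible for large $P$. It suffices to extend $y^{p-1}$ to a smooth $P$-periodic function with mean one, which is nonnegative if $p=3$.

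With probability $\varrho$, an individual has the curved response

$$g(z,V)=B_0+S(z-B_1),$$

where $B_1$ and $B_0-B_1$ are independent and uniform on $[-P/2,P/2]$ and $[-P,P]$. By periodicity, $g(z,V)-z$ then has a bounded, compactly supported density $f_1$ that does not depend on $z$. Fix $\varrho\in(0,1)$ with $\varrho f_1\le f_W$. The other individuals have $g(z,V)=z+W_0$, where $W_0$ has density $(f_W-\varrho f_1)/(1-\varrho)$.

In all three cases Assumption 2 holds, and $X-Z$ is independent of $Z$ with density $f_W$.

## Appendix 1: List of regularity conditions

**B.1:** *$(X,Z)$ has a density $f_{X,Z}\le C_0$.*

**B.2:** *The density $f_Z$ is infinitely differentiable on $\mathcal Z_1$, and $|\nabla^sf_Z|\le C_s$ there for all $s\ge0$.*

**B.3:** *$E[U^2\mid X,Z]\le C_0$.*

Assumptions B.1 and B.3 control the variance of reweighted averages. Assumption B.2 permits integration by parts in the instrument. Below, $C$ and $c$ denote positive constants that depend neither on $T$ nor on the structure in $\mathcal P$.

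## Appendix 2: Proof of Proposition 1

Let $\gamma(V)=E[U\mid V]$, so that $E|\gamma(V)|\le C_0^{1/2}$. By Assumption 1, the two expectations equal $E[\gamma(V)I(V)]$ and $E[I(V)]$, where

$$I(v)=\int e^{i\Phi(z)}w(z)dz,\qquad \Phi(z)=kg(z,v)+jz,\qquad w(z)=\bar\chi(g(z,v))\,\omega(z)f_Z(z).$$

Each derivative of $w$ is bounded uniformly in $v$. By conjugation we may take $j>0$. Let $\rho=1$ in cases (I) and (III), and $\rho=\min\{1,(j/k)^{1/2}\}$ in case (II). Then $\Lambda=j\rho$. We claim that, on the support of $\omega$,

$$\nabla\Phi\ge j/2,\qquad |\nabla^{s+1}\Phi|\le C\rho^{-s}\,\nabla\Phi\quad(1\le s\le N). \tag{6}$$

In case (I), $\nabla\Phi\ge j-C_1|k|\ge j/2$ and $|k|\le\nabla\Phi$. In case (III), $\nabla\Phi\ge j+k/C_0$. In both cases (6) follows from $|\nabla^{s+1}\Phi|\le C_{s+1}|k|$.

In case (II), $\nabla\Phi=k\nabla g+j\ge j$ and $k\rho^2\le j$. For $s\ge2$,

$$|\nabla^{s+1}\Phi|\le C_{s+1}k\le C_{s+1}j\rho^{-2}\le C_{s+1}\rho^{-s}\nabla\Phi .$$

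For $s=1$ we use Glaeser's argument. Let $\delta>0$ be smaller than the distance from the support of $\omega$ to the boundary of $\mathcal Z_1$. For $t=\pm\delta\rho$, monotonicity and Taylor's formula give

$$0\le\nabla g(z+t,v)\le\nabla g(z,v)+t\,\nabla^2g(z,v)+C_3t^2/2 .$$

Hence

$$k|\nabla^2g|\le \frac{k\nabla g}{\delta\rho}+\frac{C_3\delta k\rho}{2}\le C\rho^{-1}(k\nabla g+j).$$

This proves (6).

By induction, (6) gives $|\nabla^s(1/\nabla\Phi)|\le Cj^{-1}\rho^{-s}$ for $s\le N$. Integrating by parts $N$ times yields $|I(v)|\le\int|L^Nw|$, where $Lw=\nabla(w/\nabla\Phi)$. Each term of $L^Nw$ is a product of $w$ and $N$ factors $1/\nabla\Phi$, carrying $N$ derivatives in total. It is therefore bounded by $C(j\rho)^{-N}$. ∎

## Appendix 3: Proof of Proposition 2

We bound the error of the pilot in A.3.1, study the weights in A.3.2, and combine the two in A.3.3. A quantity is called *negligible* if it is $O(T^{-N})$ for every $N$, uniformly over $\mathcal P$, the blocks and the indices involved. Every scale $M$ lies between two positive powers of $T$. Throughout, $T$ is large.

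We use one elementary inequality. For i.i.d. pairs $(\alpha_t,\beta_t)$ of centered random elements of Hilbert spaces, expanding the squares gives

$$E\Big[\Big\|\sum_{t\le n}\alpha_t\Big\|^2\Big\|\sum_{t\le n}\beta_t\Big\|^2\Big]\le nE\big[\|\alpha_1\|^2\|\beta_1\|^2\big]+3n^2E\|\alpha_1\|^2\,E\|\beta_1\|^2 . \tag{7}$$

### A.3.1 The pilot estimator

**Lemma A.1:** *Let $\tilde\Delta=\varphi_0-\tilde\varphi$ and $\delta_T=T^{-(2l-1)/(2l+2a+2)}$. Then*

$$E\sum_{|k|\le K_0}\big|[\chi\tilde\Delta]_k\big|^2\le \frac{CK_0^{2a+2}}T,\qquad E\sup_{x\in\operatorname{supp}\bar\chi}|\tilde\Delta(x)|^2\le C\delta_T .$$

**Proof:** Let $\xi_0=(nQ_T(\varphi_0))^{1/2}$. Let $\xi_1$ be $\sqrt n$ times the Hilbert–Schmidt norm of the bilinear form $(\varphi,u)\mapsto(\hat E_1-E)[\varphi(X)u(Z)]$ on $H^1\times H^1$. Point evaluations are uniformly bounded on $H^1$. By (2), B.3 and (7), the variable $\xi=(1+\xi_0)(1+\xi_1)$ satisfies $E\xi^2\le C$.

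Comparing $\tilde\varphi$ with $\varphi_0$ in (3) gives $nQ_T(\tilde\varphi)+\|\tilde\varphi\|_{H^l}^2\le\xi_0^2+C_0^2$. Therefore

$$\|\tilde\Delta\|_{H^l}\le C(1+\xi_0),\qquad \big|\hat E_1[\tilde\Delta(X)u(Z)]\big|\le C(1+\xi_0)\,n^{-1/2}\|u\|_{H^1}.$$

By the definition of $\xi_1$, it follows that $|\int\tilde\Delta\,\tilde Au|\le C\xi T^{-1/2}\|u\|_{H^1}$. Assumption 3 (ii) with $s=1$ now gives

$$\Big|\int\psi\tilde\Delta\Big|\le C\xi\,T^{-1/2}\|\psi\|_{H^{a+1}},\qquad \psi\in C_c^\infty(\mathcal X_1). \tag{8}$$

Take $\psi(x)=\chi(x)\sum_{|k|\le K_0}u_ke^{ikx}$ with $\sum|u_k|^2=1$. Then $\|\psi\|_{H^{a+1}}\le CK_0^{a+1}$, and the first claim follows by duality.

Next let $\chi_2\in C_c^\infty(\mathcal X_1)$ equal one on the support of $\bar\chi$. By (8), $\|\chi_2\tilde\Delta\|_{H^{-a-1}}\le C\xi T^{-1/2}$. Also $\|\chi_2\tilde\Delta\|_{H^l}\le C\xi$. Splitting the Fourier inversion integral at $|k|=R\ge1$ gives

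$$\sup|\chi_2\tilde\Delta|\le C\xi\big(R^{a+3/2}T^{-1/2}+R^{1/2-l}\big).$$

The choice $R=T^{1/(2l+2a+2)}$ proves the second claim. ∎

### A.3.2 The weights

Fix a block. Let $\tau^2=M^{2a}/|\mathcal N|$, which is at least one, and let $D_c(x)=\int\Omega_c(x,z)f_{X,Z}(x,z)dz$.

**Lemma A.2:** *$E|\hat c|^2\le C\tau^2$ and $E\|D_{\hat c}-\chi\|_{L^2}^2\le C\tau^2M^{3+3\eta}/T$.*

**Proof:** Let $G=E\hat G$, so that $(Gc)_m=[D_c]_m$. We first construct a vector $c^0$ such that $|c^0|\le C\tau$ and $|Gc^0-\mathbf x|$ is negligible.

For $\kappa\in\mathcal N$, apply Assumption 3 (ii) to $\psi_\kappa(x)=\chi(x)e^{i\kappa x}$, and call the two functions $\iota_\kappa$ and $\iota_\kappa'$. We have $M<\kappa\le2M$, so $\|\psi_\kappa\|_{H^s}\le CM^s$ for every real $s$. Hence $\|\iota_\kappa\|_{H^s}\le CM^{s+a}$ for every integer $s$, and $\sup|\iota_\kappa'|$ is negligible.

Since $\omega=1$ on the support of $\iota_\kappa$, a Fourier expansion on $(-\pi,\pi)$ gives

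$$\iota_\kappa(z)=\omega(z)\sum_{j\in\mathbb Z}\beta_{\kappa j}e^{ijz},\qquad \beta_{\kappa j}=\frac1{2\pi}\int\iota_\kappa(z)\,\omega(z)e^{-ijz}dz .$$

Parseval's identity gives $\sum_j|\beta_{\kappa j}|^2\le CM^{2a}$. Duality between $H^s$ and $H^{-s}$ gives $|\beta_{\kappa j}|\le CM^a(M/\langle j\rangle)^s$ for every integer $s$ of either sign. So the sum of $|\beta_{\kappa j}|$ over $|j|\notin[M^{1-\eta},M^{1+\eta}]$ is negligible.

We now integrate the identity $\psi_\kappa=\tilde A(\iota_\kappa+\iota_\kappa')$ against $\bar\chi(x)e^{ikx}$. For every integer $k$,

$$\sum_{M^{1-\eta}\le|j|\le M^{1+\eta}}\beta_{\kappa j}\,E[e_{k,j}(X,Z)]=[\chi]_{k+\kappa}+\text{negligible}. \tag{9}$$

In case (I) this sum runs over $\mathcal J$. In cases (II) and (III), (9) remains true with the sum restricted to $\mathcal J$, provided $|k|\le3M^{1+2\eta}$. Indeed $|j|^3/|k|\ge M^{2-5\eta}/3$, and there are two possibilities.

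- If $k\le0$, the terms with $j<0$ are negligible by Proposition 1.
- If $k>0$, the terms with $j>0$ are negligible by Proposition 1. So is $[\chi]_{k+\kappa}$, because $k+\kappa>M$.

Set $c^0_{\kappa j}=\beta_{\kappa j}/|\mathcal N|$. Taking $k=m-\kappa$ and averaging over $\kappa$ shows that $|Gc^0-\mathbf x|$ is negligible. Moreover $|c^0|^2\le C\tau^2$.

Let $\xi_2$ be the Frobenius norm of $\hat G-G$ divided by $\mu_T^{1/2}$. Since $|e_{k,j}|\le1$, (7) gives $E\xi_2^4\le C$. Comparing $\hat c$ with $c^0$ in (4) gives

$$|\hat G\hat c-\mathbf x|^2+\mu_T|\hat c|^2\le C\mu_T\tau^2(1+\xi_2)^2 .$$

Therefore

$$|\hat c|\le C\tau(1+\xi_2),\qquad |G\hat c-\mathbf x|\le C\mu_T^{1/2}\tau(1+\xi_2)^2 .$$

It remains to control the frequencies $|m|>M^{1+2\eta}$, for which $|m-\kappa|\ge|m|/2$. By Assumption 3 (i), the function $\bar\chi\,\tilde A(\omega e^{ij\cdot})$ has $H^s$ norm at most $C|j|^s$. Hence

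$$\big|E[e_{m-\kappa,j}(X,Z)]\big|\le C(M^{1+\eta}/|m|)^s\qquad\text{for every } s\ge0 .$$

The sum of $|[D_{\hat c}-\chi]_m|^2$ over these $m$ is thus at most $1+|\hat c|^2$ times a negligible quantity. Parseval's identity and the bound $\mu_T\le CM^{3+3\eta}/T$ complete the proof. ∎

### A.3.3 The MISE

Fix a block and condition on the first two subsamples. For $k\in\mathcal K$, the conditional mean of $\hat\theta_k-\theta_k$ is

$$[(D_{\hat c}-\chi)\tilde\Delta]_k+\sum_{\kappa,j}\hat c_{\kappa j}\,E[U\,e_{k-\kappa,j}(X,Z)]. \tag{10}$$

Each expectation in (10) is negligible by Proposition 1:

- in case (I), $|k-\kappa|\le M^{1-2\eta}\le|j|/(2C_1)$;
- in case (II), $0<k-\kappa\le K$, $j>0$ and $j^3/K\ge K^{(1+3\eta)(1-\eta)-1}\ge K^\eta$;
- in case (III), $k-\kappa>0$ and $j\ge M^{1-\eta}$.

Let $s_T$ be the supremum of $|\tilde\Delta|$ on the support of $\bar\chi$. By Parseval's identity, the squared moduli of the first term in (10) sum to at most $2\pi s_T^2\|D_{\hat c}-\chi\|_{L^2}^2$. By B.1 and B.3, the conditional variance of $\hat\theta_k$ is at most

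$$\frac Cn(1+s_T^2)\iint|\Omega_{\hat c}|^2dx\,dz\le\frac CT(1+s_T^2)|\hat c|^2 .$$

The variables $s_T$ and $\hat c$ are independent. Lemmas A.1 and A.2 therefore give

$$E\sum_{k\in\mathcal K}|\hat\theta_k-\theta_k|^2\le\frac{C\tau^2}T\big(|\mathcal K|+M^{3+3\eta}\delta_T\big). \tag{11}$$

On $\mathcal X_0$ we have $\varphi_0=\chi\varphi_0$, and $\sum_{|k|>K}|\theta_k|^2\le CK^{-2l}$ by Assumption 4. So the MISE is at most $CK^{-2l}+C\Sigma_T$, where $\Sigma_T$ is $K_0^{2a+2}/T$ plus the sum of the bounds (11) over the blocks.

In cases (II) and (III), $\tau^2=M^{2a-1}$, $K_0^{2a+2}\le C\tau^2M^3$ and $M^{3+3\eta}\le CK^{1+5\eta}$. Using only $\delta_T\le1$, we get

$$\Sigma_T\le CK^{2a^*+1+(2a+4)\eta}/T .$$

In case (I), $l\ge2$ implies $(2l-1)(2l+2a)\ge2(2l+2a+2)$, and hence $\delta_T\le K^{-2}$. Since $\tau^2\le K^{2a-1+2\eta}$, each block contributes at most $CK^{2a+5\eta}/T$. An interval $[R,2R]$ contains at most $R^{2\eta}+1$ of the points $M_b$, so there are at most $CK^{2\eta}$ blocks. Finally $K_0^{2a+2}\le CK^{a+1}\le CK^{2a}$. As $2a=2a^*+1$, we get

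$$\Sigma_T\le CK^{2a^*+1+7\eta}/T .$$

In all cases $K^{2a^*+1}/T\le K^{-2l}$. The MISE is thus at most $CK^{-2l+(2a+5)\eta}\le CT^{-\varkappa+\varepsilon}$. ∎

## Appendix 4: Proof of Propositions 3 and 4

We work with the populations of Section 6.2. We show in A.4.1 that confounding can imitate a perturbation. We construct the hypotheses in A.4.2 and bound their divergences in A.4.3. Proposition 4 is proved in A.4.4.

### A.4.1 Imitating a perturbation

**Lemma A.3:** *For every smooth real function $\Delta$ supported in $\mathcal X_0$, there is a real function $\gamma_\Delta$ with $E[\gamma_\Delta(V)]=0$ such that*

$$\sup|\gamma_\Delta|\le C\int\langle k\rangle^{1/2}|\mathcal F\Delta(k)|dk,\qquad E\Big[\big(\Delta(X)-E[\gamma_\Delta(V)\mid X,Z]\big)^2\Big]\le C\|\Delta\|^2_{H^{-a^*}} .$$

*The constant $C$ does not depend on $\Delta$.*

**Proof:** In case (III), take $\gamma_\Delta=0$. In the other two cases the proof has five steps.

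*(i) Inversion.* Let $\omega_0\in C_c^\infty(-4,4)$ equal one on $[-\pi,\pi]$. Define

$$F(x,z)=\Delta(x)f_W(x-z)\omega_0(z),\qquad \mathcal R\Gamma(x,z)=\int\Gamma(x-y^p/p,\,z-y)dy .$$

We look for $\Gamma$ such that $\mathcal R\Gamma$ is close to $F$. For $k\ne0$, the improper integral $\mathcal I(k,j)=\int e^{-i(ky^p/p+jy)}dy$ is

$$\mathcal I(k,j)=\begin{cases}(2\pi/|k|)^{1/2}\,e^{-i\pi\operatorname{sgn}(k)/4}\,e^{ij^2/(2k)},&p=2,\\[2pt] 2\pi|k|^{-1/3}\operatorname{Ai}(j/k^{1/3}),&p=3,\end{cases}$$

with the real cube root. The Airy function is smooth, and positive on $[-1,1]$ (Abramowitz and Stegun, 1970, Section 10.4).

Let $\varsigma$ be a smooth even function with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Set

$$\Pi(k,j)=\varsigma(j/|k|^\vartheta)\{1-\varsigma(k/4)\},\qquad \nu=\Pi/\mathcal I,\qquad \mathcal F\Gamma=\nu\,\mathcal FF,$$

where $\nu=0$ outside the support of $\Pi$. On that support, $|k|\ge1$, $|j|\le|k|^\vartheta/2$ and $|\nu|\le C|k|^{1/2}$. By conjugate symmetry, $\Gamma$ is real.

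The function $F$ has compact support and is infinitely differentiable in the direction $(1,1)$. So $\mathcal FF$ and its derivatives decrease rapidly in $|k+j|$, which is at least $|k|/2$ on the support of $\Pi$. Hence $\Gamma$ is a Schwartz function.

By van der Corput's lemma, the integral defining $\mathcal I$, taken over any bounded interval, is at most $C|k|^{-1/p}$ in modulus. Fourier inversion and dominated convergence then give

$$\mathcal R\Gamma=\mathcal F^{-1}(\Pi\,\mathcal FF).$$

*(ii) Size of $\Gamma$.* We have

$$\mathcal FF(k,j)=\frac1{2\pi}\int\mathcal F\Delta(k-\zeta)\,\mathcal Ff_W(\zeta)\,\mathcal F\omega_0(j+\zeta)\,d\zeta . \tag{12}$$

Since $a\ge2$, the function $\langle\zeta\rangle^{1/2}\mathcal Ff_W(\zeta)$ is integrable. Therefore

$$\sup|\Gamma|\le C\iint\langle k\rangle^{1/2}|\mathcal FF|\,dk\,dj\le C\int\langle k\rangle^{1/2}|\mathcal F\Delta|\,dk . \tag{13}$$

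*(iii) Approximation error.* Apply the Cauchy–Schwarz inequality to (12), with weight $|\mathcal F\omega_0|$. Then change variables to $k_0=k-\zeta$ and $j_0=j+\zeta$. This gives

$$\|F-\mathcal R\Gamma\|_{L^2}^2\le C\iiint_{\Pi(k_0+\zeta,\,j_0-\zeta)\ne1}|\mathcal F\Delta(k_0)|^2\,\langle\zeta\rangle^{-2a}\,|\mathcal F\omega_0(j_0)|\,d\zeta\,dj_0\,dk_0 .$$

If $|k_0|\ge4$ and $|\zeta|,|j_0|\le|k_0|^\vartheta/16$, then $|k|\ge|k_0|/2\ge2$ and $|j|\le|k|^\vartheta/4$, so $\Pi=1$. The integral of $\langle\zeta\rangle^{-2a}|\mathcal F\omega_0(j_0)|$ over the remaining $(\zeta,j_0)$ is at most $C\langle k_0\rangle^{-\vartheta(2a-1)}$. Hence

$$\|F-\mathcal R\Gamma\|_{L^2}\le C\|\Delta\|_{H^{-a^*}} . \tag{14}$$

*(iv) Tails of $\Gamma$.* We claim that $\mathcal F^{-1}\nu$ is smooth on $\{|(x,z)|>2\}$, and that all its derivatives decrease rapidly there.

For $p=3$, a derivative of $\nu$ of order $s$ is bounded by $C|k|^{(1-s)/3}$. The claim follows by repeated integration by parts in $(k,j)$.

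For $p=2$, write $\nu=e^{-ij^2/(2k)}\nu_0$. A derivative of $\nu_0$ of order $s$ is bounded by $C|k|^{1/2-s}$. The function $j^2/(2k)$ is homogeneous of degree one, and its gradient has norm below one on the support of $\Pi$. So the phase $kx+jz-j^2/(2k)$ has a gradient of norm at least $|(x,z)|/2$. Each integration by parts gains a factor $|k|^{-1}|(x,z)|^{-1}$, and the claim follows.

For $b\notin[-7,7]^2$ we can now write $\Gamma(b)=\int\Delta(x)h_b(x)dx$, where

$$h_b(x)=\int f_W(w)\,\omega_0(x-w)\,(\mathcal F^{-1}\nu)\big(b-(x,x-w)\big)dw .$$

On $(-4,4)$, the function $h_b$ and each of its derivatives are bounded by $C(1+|b|)^{-2}$. By duality, $|\Gamma(b)|\le C(1+|b|)^{-2}\|\Delta\|_{H^{-a^*}}$. Let $\Gamma_0$ equal $\Gamma$ on $[-7,7]^2$ and zero elsewhere. Then

$$\sup|\mathcal R(\Gamma-\Gamma_0)|\le C\|\Delta\|_{H^{-a^*}} . \tag{15}$$

*(v) Conclusion.* Let $\gamma^0(V)=2P^2\varrho^{-1}\Gamma_0(B_0,B_1)$ for individuals with a curved response, and $\gamma^0(V)=0$ for the others. On $[-7,7]^2$, the density of $(B_0,B_1)$ is $1/(2P^2)$. For $|z|\le\pi$ and $|b_1|\le7$, we have $S(z-b_1)=(z-b_1)^p/p$. It follows that

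$$\Delta(x)-E[\gamma^0(V)\mid X=x,Z=z]=\frac{(F-\mathcal R\Gamma_0)(x,z)}{f_W(x-z)} .$$

For $|z|\le\pi$, the numerator vanishes outside a fixed bounded set, on which the denominator is bounded away from zero. By (14) and (15), the mean square of this difference is at most $C\|\Delta\|^2_{H^{-a^*}}$.

The density of $X$ is smooth on $(-\pi,\pi)$, where it solves $(1+\nabla)^{a-1}(1-\nabla)f_X=1/(2\pi)$. Hence $|E[\Delta(X)]|\le C\|\Delta\|_{H^{-a^*}}$, and the same bound follows for $|E[\gamma^0(V)]|$. In view of (13), the function $\gamma_\Delta=\gamma^0-E[\gamma^0(V)]$ has all the required properties. ∎

### A.4.2 The hypotheses

Take a nonzero $\beta_0\in C_c^\infty(0,1)$ with $|\beta_0|\le1$. Let $\mathsf T_s$ denote translation by $s$, and set

$$\beta_1=(1-\mathsf T_1)(1-\mathsf T_2)(1-\mathsf T_4)\cdots(1-\mathsf T_{2^{a-1}})\beta_0,\qquad \beta(x)=\beta_1(2^ax).$$

The function $\beta_1$ is a sum of disjoint translates of $\beta_0$, with the Prouhet–Thue–Morse signs. For odd $d$, the power $\beta_1^d$ is obtained by applying the same $a$ differences to $\beta_0^d$. So every odd power of $\beta$ is the $a$-th derivative of a function in $C_c^\infty(0,1)$.

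Let $h=c_1K^{-l}$, with $c_1\in(0,1)$ small. For a vector of signs $\sigma$, define

$$\Delta_\sigma(x)=h\sum_r\sigma_r\,\beta(Kx-r),$$

where $r$ ranges over the integers with $[r/K,(r+1)/K]\subset\mathcal X_0$. Even powers of $\Delta_\sigma$ do not depend on $\sigma$. For odd $d\le a$, scaling and interpolation give

$$\|\Delta_\sigma^d\|_{H^s}\le ChK^s\qquad(-a\le s\le l+1). \tag{16}$$

In particular, $\Delta_\sigma$ satisfies Assumption 4 when $c_1$ is small. Splitting the integral at $|k|=K$ also gives

$$\int\langle k\rangle^{1/2}|\mathcal F(\Delta_\sigma^d)|\,dk\le C\big(K\|\Delta_\sigma^d\|_{L^2}+K^{-1}\|\Delta_\sigma^d\|_{H^2}\big)\le ChK\le Cc_1 . \tag{17}$$

Let $\phi$ be the logistic density. It satisfies $|\nabla^s\phi|\le C\phi$ for each $s$, and $\phi(u+t)\le e^{|t|}\phi(u)$. Let $\sum_db_du^d$ be the Taylor polynomial of $\tanh u$ of order $a$. Here and below, $d$ ranges over the odd integers up to $a$.

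Under hypothesis $\sigma$, we set $\varphi_0=\Delta_\sigma$. We take $(U,V)$ independent of $Z$, and give $U$ the conditional density

$$\phi(u)+\sum_db_d\,\gamma_{\Delta_\sigma^d}(V)\,\nabla^d\phi(u)$$

given $V$. This function integrates to one. By Lemma A.3 and (17), it lies between $\phi/2$ and $3\phi/2$ when $c_1$ is small. The marginal density of $U$ is $\phi$. Thus Assumptions 1 and B.3 hold, and the structure belongs to $\mathcal P$.

The density of $U$ given $(X,Z)$ is

$$\phi(u)+\sum_db_d\big\{\Delta_\sigma^d(X)-R_{d,\sigma}(X,Z)\big\}\nabla^d\phi(u), \tag{18}$$

where $E[R_{d,\sigma}^2]\le Ch^2K^{-2a^*}$ by Lemma A.3 and (16).

### A.4.3 Proof of Proposition 3

The density $f_\sigma(y\mid X,Z)$ of $Y$ is (18) evaluated at $u=y-\Delta_\sigma(X)$. It is at least $\phi(y)/(2e)$.

Leave aside the terms in $R_{d,\sigma}$, and expand the rest in powers of $\Delta_\sigma$ up to order $a$. The coefficient of $\Delta_\sigma^s\nabla^s\phi(y)$ is the coefficient of $u^s$ in

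$$e^{-u}(1+\tanh u)=1/\cosh u .$$

This function is even. Only even powers of $\Delta_\sigma$ remain, and these do not depend on $\sigma$. The remainder is at most $Ch^{a+1}\phi(y)\le ChK^{-a}\phi(y)$. For any two sign vectors, therefore,

$$|f_\sigma-f_{\sigma'}|(y\mid X,Z)\le C\phi(y)\Big\{hK^{-a}+\sum_d\big(|R_{d,\sigma}|+|R_{d,\sigma'}|\big)\Big\}.$$

The distribution of $(X,Z)$ is common to all hypotheses. We bound the Kullback–Leibler divergence for one observation by the chi-square divergence. The divergence between the laws of two samples is then at most

$$CTh^2K^{-2a^*}\le Cc_1^2K,$$

where $C$ does not depend on $c_1$.

The Varshamov–Gilbert bound provides at least $e^{cK}$ sign vectors that differ pairwise in at least one eighth of their coordinates (Tsybakov, 2009, Lemma 2.9). For these vectors, $\|\Delta_\sigma-\Delta_{\sigma'}\|_{L^2(\mathcal X_0)}^2\ge ch^2$. For small $c_1$, every divergence is below one tenth of the logarithm of their number. Fano's inequality then shows that every test errs with probability bounded away from zero under some hypothesis. The minimax MISE is thus at least $ch^2$, which is of order $T^{-\varkappa}$. ∎

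### A.4.4 Proof of Proposition 4

Keep $Z$, $f_W$ and $\Delta_\sigma$ as above, now with $K=\lfloor T^{1/(2l+2a+1)}\rfloor$. Let

$$v_u(x)=\sum_db_d\,\Delta_\sigma^d(x)\,\frac{\nabla^d\phi(u)}{\phi(u)},\qquad H(x\mid u,z)=\int_{-\infty}^{x-z}f_W(w)\{1+v_u(z+w)-Av_u(z)\}dw .$$

We have $|v_u|+|\nabla v_u|\le Cc_1$ uniformly in $u$. For small $c_1$, $H(\cdot\mid u,z)$ is therefore a strictly increasing distribution function. Let $U$ be logistic and $V'$ uniform on $(0,1)$, with $U$, $V'$ and $Z$ independent. Set $V=(U,V')$ and $g(z,V)=H^{-1}(V'\mid U,z)$.

The function $H$ is continuously differentiable in $(x,z)$, with $\partial_xH\ge f_W(x-z)/2$ and

$$(\partial_x+\partial_z)H=\int_{-\infty}^{x-z}f_W(w)\{\nabla v_u(z+w)-A(\nabla v_u)(z)\}dw .$$

The same integral over the whole line is zero. Hence

$$|(\partial_x+\partial_z)H|\le Cc_1\min\{F_W,1-F_W\}(x-z),$$

where $F_W$ is the distribution function of $f_W$. The density $f_W$ is positive and continuous, and on each half-line it is a polynomial times $e^{-|w|}$. So this minimum is at most $Cf_W(x-z)$. It follows that $\nabla g=-\partial_zH/\partial_xH$ lies in $[1/2,2]$ for small $c_1$.

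Since $\int v_u(x)\phi(u)du=0$, the density of $X$ given $Z=z$ is $f_W(x-z)$. The density of $U$ given $(X,Z)$ is (18) with $R_{d,\sigma}=A(\Delta_\sigma^d)(Z)$, and it lies between $\phi/2$ and $3\phi/2$. By (16),

$$E[R_{d,\sigma}^2]\le C\|\Delta_\sigma^d\|^2_{H^{-a}}\le Ch^2K^{-2a}.$$

The argument of A.4.3 now applies with $a$ in place of $a^*$. ∎

## References

Abadie, A., 2003, Semiparametric instrumental variable estimation of treatment response models. Journal of Econometrics 113, 231-263.

Abramowitz, M. and I. Stegun, 1970, Handbook of Mathematical Functions, Dover, New York.

Angrist, J., Graddy, K. and G. Imbens, 2000, The interpretation of instrumental variables estimators in simultaneous equations models with an application to the demand for fish. Review of Economic Studies 67, 499-527.

Blundell, R., Chen, X. and D. Kristensen, 2007, Semi-nonparametric IV estimation of shape-invariant Engel curves. Econometrica 75, 1613-1669.

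Chen, X. and T. Christensen, 2018, Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. Quantitative Economics 9, 39-84.

Chen, X. and M. Reiss, 2011, On rate optimality for ill-posed inverse problems in econometrics. Econometric Theory 27, 497-521.

Chernozhukov, V., Newey, W. and R. Singh, 2022, Automatic debiased machine learning of causal and structural effects. Econometrica 90, 967-1027.

Chetverikov, D. and D. Wilhelm, 2017, Nonparametric instrumental variable estimation under monotonicity. Econometrica 85, 1303-1320.

Darolles, S., Fan, Y., Florens, J.-P. and E. Renault, 2011, Nonparametric instrumental regression. Econometrica 79, 1541-1565.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and E. Mammen, 2014, Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. Journal of Econometrics 178, 444-455.

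Florens, J.-P. and S. Sokullu, 2024, Optimal weighting for linear inverse problems. Electronic Journal of Statistics 18, 775-802.

Gagliardini, P. and O. Scaillet, 2012, Tikhonov regularization for nonparametric instrumental variable estimators. Journal of Econometrics 167, 61-75.

Glaeser, G., 1963, Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier 13, 203-210.

Hall, P. and J. Horowitz, 2005, Nonparametric methods for inference in the presence of instrumental variables. Annals of Statistics 33, 2904-2929.

Hirshberg, D. and S. Wager, 2021, Augmented minimax linear estimation. Annals of Statistics 49, 3206-3227.

Hoderlein, S., Holzmann, H., Kasy, M. and A. Meister, 2017, Corrigendum: Instrumental variables with unrestricted heterogeneity and continuous treatment. Review of Economic Studies 84, 964-968.

Imbens, G. and J. Angrist, 1994, Identification and estimation of local average treatment effects. Econometrica 62, 467-475.

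Imbens, G. and W. Newey, 2009, Identification and estimation of triangular simultaneous equations models without additivity. Econometrica 77, 1481-1512.

Kasy, M., 2011, Identification in triangular systems using control functions. Econometric Theory 27, 663-671.

Kasy, M., 2014, Instrumental variables with unrestricted heterogeneity and continuous treatment. Review of Economic Studies 81, 1614-1636.

Meunier, D., Li, Z., Christensen, T. and A. Gretton, 2024, Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Newey, W. and J. Powell, 2003, Instrumental variable estimation of nonparametric models. Econometrica 71, 1565-1578.

Newey, W., Powell, J. and F. Vella, 1999, Nonparametric estimation of triangular simultaneous equations models. Econometrica 67, 565-603.

Oprescu, M. and N. Kallus, 2024, Estimating heterogeneous treatment effects by combining weak instruments and observational data. arXiv:2406.06452.

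Stein, E., 1993, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, Princeton.

Stone, C., 1982, Optimal global rates of convergence for nonparametric regression. Annals of Statistics 10, 1040-1053.

Sunada, K., 2026, Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Tsybakov, A., 2009, Introduction to Nonparametric Estimation, Springer, New York.
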